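# Testing for Progress under Double Truncation: The 1/e Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sometimes the deaths recorded during a short period are the only evidence on whether later birth cohorts live longer. Toparkus and Weißbach treat this question as a test for truncation dependence in the Gumbel-Barnett copula. We ask when such data reveal the direction of a trend whose form is not specified. The hazard of a cohort is a known baseline times an unknown monotone function of the birth date, and the population size is unknown. The answer depends on whether, at the lowest admissible mortality, fewer than a fraction $1/e$ of the oldest cohort survive until the study. For exponential lifetimes this means that the birth period is longer than the life expectancy. We derive the minimax separation rate, up to constants that are uniform in the number $m$ of deaths and the length $s$ of the observation period. Above the threshold the rate is $m^{-1/2}$, however short the period. Below it the rate is $\min\{1,(s\sqrt m)^{-1}\}$, and at the threshold it is $\min\{(ms)^{-1/2},m^{-2/5}\}$. One formula covers the whole transition. Away from the threshold, Fisher's exact test for a fourfold table attains the rate. Below the threshold, the Gumbel-Barnett test can point the wrong way: under some arbitrarily small, smooth declines in life expectancy it reports progress with probability tending to one.

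## 1 Introduction

Lifetimes that are recorded only if they end during a study are double-truncated. Efron and Petrosian (1999) give a nonparametric estimator and a test of independence for this design. Weißbach and Wied (2022) treat exponential lifetimes with uniform births. Tests of quasi-independence are found in Martin and Betensky (2005) and, for one-sided truncation, in Emura and Wang (2010). Moreira et al. (2021) model the dependence by a copula, and Mandel et al. (2018) and Rennert and Xie (2022) fit Cox models.

The work closest to ours is Toparkus and Weißbach (2025a). Units are born during a period of length $G$ and are recorded if they die within the next $s$ years. Dependence between the lifetime $X$ and the age $T$ at the start of the study is then a trend in life expectancy. The authors test stagnation against progress with the Gumbel-Barnett copula. For German enterprises they find no progress, and with a second copula they find a decline. Toparkus and Weißbach (2025b) add a goodness-of-fit test, which rejects the exponential distribution for the same data. We therefore allow a general baseline hazard.

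Reading a direction from such a test relies on the copula. We ask whether the deaths alone can tell progress from stagnation and decline when the trend is only known to be monotone. The difficulty is that a higher hazard produces more deaths in a young cohort, but fewer in an old cohort, which it has already depleted. If all cohorts are young in this sense, a higher hazard can be offset by a smaller population. The offset requires the largest increase in the oldest cohorts, so it hides a monotone trend. The two effects balance in a cohort of which about a fraction $1/e$ is still alive.

Our main result, Theorem 2, gives the smallest detectable trend on both sides of this threshold and throughout the transition, for every sample size. We are not aware of earlier minimax bounds for this problem, or of earlier tests for it that keep their level under every trend in the opposite direction. The separation-rate framework (Ingster and Suslina, 2003) and Le Cam's two-point method (see Tsybakov, 2009) are standard. Reading mortality from the slope of logarithmic counts against age, as one of our exact tests does, is the idea of the catch curve (Chapman and Robson, 1960).

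Section 2 defines the model and Section 3 studies identification. Section 4 derives the rate and shows that the Gumbel-Barnett test can reverse the direction. Section 5 gives two exact tests and applies them to the design of the enterprise data. Longer proofs are in the appendices.

## 2 Population model, sampling, and likelihood

### 2.1 Population and hypotheses

Fix $K>1$ and $0<\underline\lambda<\overline\lambda$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on these three numbers and on the error probabilities of a test.

**(A1) Births.** Let $1/K\le G\le K$. Births form a Poisson process with unknown expected total. The age $T\in[0,G]$ at the start of the study has a known density $g$ with $1/K\le g\le K$.

**(A2) Lifetimes.** Let $0\le s\le K$. Lifetimes are independent given the birth dates, and
$$P(X>x\mid T=t)=e^{-\lambda(t)H(x)}.$$
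The cumulative baseline hazard $H$ is known and continuously differentiable, with $H(0)=0$ and $1/K\le H'\le K$ on $[0,G+s]$.

**(A3) Parameter space.** The *profile* $\lambda:[0,G]\to[\underline\lambda,\overline\lambda]$ is monotone. Write $\Lambda_\uparrow$ for the nondecreasing and $\Lambda_\downarrow$ for the nonincreasing profiles.

A large $T$ is an early birth. Hence $\Lambda_\uparrow$ describes progress and $\Lambda_\downarrow$ describes decline. Both contain the constant profiles, which describe stagnation, that is, independent truncation. We measure a trend by the gap between the quartile cohorts,
$$\Delta(\lambda):=\lambda(3G/4)-\lambda(G/4).$$

With $H(x)=x$ and uniform births, stagnation is the null hypothesis of Toparkus and Weißbach (2025a). Their copula has the same score at independence as the increasing profile $\theta[1+\vartheta\{B(t)-1\}]$, where $B(t):=-\log(1-t/G)$.

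### 2.2 Data

**(A4) Observation.** A unit is observed if $(X,T)$ lies in $D:=\{(x,t):0\le t\le G,\ t\le x\le t+s\}$.

The number of observations is Poisson, and its mean can take any positive value whatever $\lambda$ is. We condition on its value $m$. The observations are then independent with a common law $P_\lambda$.

### 2.3 Likelihood

Put $\sigma(t):=H(t+s)-H(t)$ and $V:=\{H(X)-H(T)\}/\sigma(T)$. An observed $(T,V)$ has the density
$$p_\lambda(t,v)\propto \pi(t)\,\lambda(t)\,e^{-\lambda(t)\{H(t)+\sigma(t)v\}}\quad\text{on }[0,G]\times[0,1], \tag{1}$$
where $\pi:=g\sigma/s$. For $s=0$ we define the model by the limit $\pi=gH'$, $\sigma=0$. This is a cross-section of ages at death $X=T$, in which $V$ is pure noise. In all cases $c\le p_\lambda\le C$.

The marginal density $p_\lambda(t)$ of $T$ is proportional to $\pi e^{-\lambda H}(1-e^{-\lambda\sigma})/\sigma$. Differentiating the logarithm of this expression in the value $l$ of $\lambda(t)$ gives
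$$\zeta(l,t):=\frac{\sigma(t)}{e^{l\sigma(t)}-1}-H(t), \tag{2}$$
where the fraction is $1/l$ for $s=0$. Thus $\zeta$ is the sensitivity of a cohort's number of deaths to its hazard. For two profiles there is a constant $k$ with
$$\log\frac{p_{\lambda_1}(t)}{p_{\lambda_0}(t)}=k+\Omega(t),\qquad \Omega(t):=\int_{\lambda_0(t)}^{\lambda_1(t)}\zeta(l,t)\,dl. \tag{3}$$

**Lemma 1.** *The function $\zeta$ is strictly decreasing and convex in $l>0$, and*
$$\frac1l-H(t+s)\le\zeta\le\frac1l-H(t),\qquad -K\le\partial_t\zeta\le-\frac1K,\qquad \partial_l\zeta\ge-\frac1{l^2}.$$
*There is a constant $c_0>0$ with $\zeta(\overline\lambda,0)\ge c_0$ and $\partial_l\zeta\le-c_0$ for $l\le\overline\lambda$.*

**Proof.** Write $\zeta=q(l\sigma)/l-H$ with $q(y)=y/(e^y-1)$. The function $q$ decreases and $q(y)+y=q(-y)$ increases, so $-1\le q'\le0$. As $q(0)=1$, this gives the first bound. Next,
$$-\partial_t\zeta=|q'(l\sigma)|\,H'(t+s)+\{1-|q'(l\sigma)|\}\,H'(t),$$
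which gives the second. Finally, $\partial_l\zeta=-\{\sigma/(2\sinh(l\sigma/2))\}^2$ is negative, increasing in $l$ and at least $-1/l^2$. The constant $c_0$ exists because $\sigma\le K^2$. ∎

For an interval $J\subset[0,G]$ of length $|J|$, we also write $J$ for the event $\{T\in J\}$. If $s>0$, we define two sub-events by the time of death within the observation period:
$$J^-:=J\cap\Big\{H(X)-H(T)\le\frac s{2K}\Big\},\qquad J^+:=J\cap\Big\{\frac s{2K}<H(X)-H(T)\le\frac sK\Big\}.$$
As $s/K\le\sigma\le Ks$, each of $J$, $J^-$ and $J^+$ has probability between $c|J|$ and $C|J|$. By (1),
$$P_\lambda(J^+)/P_\lambda(J^-)\ \text{ is a weighted mean of }\ e^{-\lambda(t)s/(2K)}\ \text{ over } t\in J. \tag{4}$$

## 3 Identification

For $s>0$, the conditional law of $V$ given $T$ identifies $\lambda$, but the information from this source is of order $s^2$. For short periods it therefore matters what the law of $T$ identifies. In this section we drop the bounds in (A3) and admit all positive monotone profiles.

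**Theorem 1.** *Assume (A1), (A2) and (A4), and let $\theta>0$ be a constant profile.*

*(i) There is always a strictly decreasing profile with the same observed law of $T$ as $\theta$.*

*(ii) There is a nondecreasing profile with this property that is not constant on $(0,G)$ if and only if $\zeta(\theta,G)>0$.*

For $s=0$, the condition in (ii) reads $e^{-\theta H(G)}>1/e$.

**Proof.** Put
$$F(l,t):=\int_\theta^l\zeta(r,t)\,dr. \tag{5}$$
By (3), the laws agree if and only if $F(\lambda(t),t)$ equals a constant $\kappa$ almost everywhere. The function $F(\cdot,t)$ is strictly concave, vanishes at $\theta$ and tends to $-\infty$ at $0$. Moreover, $\partial_tF$ has the sign of $\theta-l$.

(i) For $\kappa=-1$ there is exactly one solution $\lambda(t)<\theta$, and $\zeta>0$ there. Implicit differentiation gives $\lambda'=-\partial_tF/\zeta<0$.

(ii) If $\zeta(\theta,G)>0$, choose $\theta'>\theta$ with $\zeta(\theta',G)>0$ and put $\kappa=F(\theta',G)$. Since $F(\theta',t)\ge\kappa>0$, there is a unique solution $\lambda(t)\in(\theta,\theta']$. It satisfies $\lambda'=-\partial_tF/\zeta>0$.

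Conversely, let $\zeta(\theta,G)\le0$. Let $\lambda$ be nondecreasing with $F(\lambda(t),t)=\kappa$ on a set $E$ of full measure. There is $t^*\in(0,G]$ with $\zeta(\theta,t^*)=0$, so $F(\cdot,t^*)\le0$. Letting $t\to t^*$ in $E$ shows that $\kappa\le0$.

For small $t<t'$ in $E$ we have $\zeta(l,t')>0$ for all $l\le\lambda(G)$. Hence
$$F(\lambda(t),t)=F(\lambda(t'),t')\ge F(\lambda(t),t'),$$
which forces $\lambda(t)\ge\theta$. It follows that $\lambda\ge\theta$ on $(0,G]$ and that $\kappa\ge0$. So $\kappa=0$.

Suppose that $\lambda(t)>\theta$ for some $t<G$ in $E$. By concavity, $F(l,t)\le0$ for $l\ge\lambda(t)$. Then $F(\lambda(t'),t')<F(\lambda(t'),t)\le0$ for all $t'>t$, a contradiction. ∎

Part (i) explains why (A3) includes a lower bound $\underline\lambda$. Without one, a large population with a very low hazard lets a decline imitate stagnation.

## 4 Test for progress

### 4.1 Theory

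The position of the design relative to the threshold is
$$\eta:=-\zeta(\underline\lambda,G).$$
By Lemma 1, $H(G)\le\eta+1/\underline\lambda\le H(G+s)$. Consider the oldest cohort at the lowest admissible mortality. If fewer than $1/e$ of it reach the start of the study, then $\eta>0$. If more than $1/e$ outlive the study, then $\eta<0$.

Put $\eta_-:=\max\{-\eta,0\}$, $\xi:=(\eta^2+s^2)^{1/2}$ and $\rho:=\eta+\xi$. With $1/0=\infty$, define
$$r_m:=\min\Big\{\frac1{\sqrt{m\rho}},\ \ \eta_-^2+m^{-2/5}\Big\}. \tag{6}$$

**Theorem 2.** *Assume (A1)–(A4), and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $c$ and $C$, depending only on $K,\underline\lambda,\overline\lambda,\alpha,\beta$, such that the following holds for all $m\ge1$.*

*(i) There is a test with level $\alpha$ on all of $\Lambda_\downarrow$ and power at least $1-\beta$ at every $\lambda\in\Lambda_\uparrow$ with $\Delta(\lambda)\ge Cr_m$.*

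*(ii) Every test with level $\alpha$ at the constant profiles has power below $1-\beta$ at some $\lambda\in\Lambda_\uparrow$ with $\Delta(\lambda)\ge cr_m$.*

*Both statements also hold for detecting decline, with $\Lambda_\uparrow$ and $\Lambda_\downarrow$ exchanged and $|\Delta|$ in place of $\Delta$.*

Part (ii) covers every test of independence, whatever copula or rank statistic it uses. The table lists the main cases of (6). In its first and last rows, $\eta$ is bounded away from zero.

| Design | Order of $r_m$ | Cross-section, $s=0$ |
|---|---|---|
| $\eta>0$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\eta=0$ | $\min\{(ms)^{-1/2},m^{-2/5}\}$ | $m^{-2/5}$ |
| $\eta<0$ | $\min\{(s\sqrt m)^{-1},1\}$ | does not tend to zero |

The proof rests on two lemmas, proved in Appendices A and B. The first says that progress stays away from every decline. For an event $A$ of the form $J$, $J^-$ or $J^+$, write $J_A$ for the underlying interval.

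**Lemma 2.** *There is a family $\mathcal A$ of at most 24 such events, depending only on known quantities, with the following property. Put*
$$\|P-Q\|:=\max_{A\in\mathcal A}|P(A)-Q(A)|/|J_A|^{1/2}.$$
*For all $\lambda_1\in\Lambda_\uparrow$ and $\lambda_0\in\Lambda_\downarrow$, with $b:=\Delta(\lambda_1)-\Delta(\lambda_0)$:*

*(a) $\|P_{\lambda_1}-P_{\lambda_0}\|\ge cb\sqrt\rho$;*

*(b) $\|P_{\lambda_1}-P_{\lambda_0}\|\ge cb\,m^{-1/10}$ if $b\ge C(\eta_-^2+m^{-2/5})$.*

The second lemma says how well a trend can imitate stagnation, in Kullback-Leibler divergence.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $0<b\le c$ and $\mu:=\max\{\xi,C_1\sqrt b\}$. Then there are a constant $\theta\in[\underline\lambda,\overline\lambda]$ and a profile $\lambda\in\Lambda_\uparrow$ with*
$$|\Delta(\lambda)|\ge b,\qquad KL(P_\lambda,P_\theta)\le Cb^2(\eta+\mu).$$
*The same holds with $\Lambda_\downarrow$ in place of $\Lambda_\uparrow$.*

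**Proof of Theorem 2.** (i) Let $\hat P$ be the empirical law. Since $P_\lambda(A)\le C|J_A|$, Chebyshev's inequality gives a constant $L$ such that, under every profile,
$$\|\hat P-P_\lambda\|\le L/\sqrt m$$
with probability at least $1-\min\{\alpha,\beta\}$. Reject if $\inf_{\lambda_0\in\Lambda_\downarrow}\|\hat P-P_{\lambda_0}\|>L/\sqrt m$. This test has level $\alpha$.

Let $\lambda\in\Lambda_\uparrow$ have $\Delta(\lambda)\ge Cr_m$ with $C$ large. Apply Lemma 2(a) if the first term in (6) is the minimum, and Lemma 2(b) otherwise. In either case $\|P_\lambda-P_{\lambda_0}\|\ge3L/\sqrt m$ for all $\lambda_0\in\Lambda_\downarrow$. The triangle inequality gives the power.

(ii) Take $b=c'r_m$ with a small constant $c'$. Since $r_m\le C$, Lemma 3 applies. If $\mu=\xi$, then
$$m\,KL(P_\lambda,P_\theta)\le Cmb^2\rho\le Cc'^2.$$
Otherwise $\eta_-^2\le C_1^2b$, so $b\le c'(C_1^2b+m^{-2/5})$. For small $c'$ this gives $b\le2c'm^{-2/5}$. As $\eta+\mu\le2\mu=2C_1\sqrt b$,
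$$m\,KL(P_\lambda,P_\theta)\le Cmb^{5/2}\le Cc'^{5/2}.$$
By Pinsker's inequality, the rejection probabilities under $\lambda$ and $\theta$ differ by at most $(m\,KL/2)^{1/2}$. This is less than $1-\alpha-\beta$ for small $c'$.

Both lemmas cover both directions, so the proof for decline is the same. ∎

Conditioning on the number of deaths does not cause the lower bound. The two birth totals can be chosen so that this number has mean $m$ under both profiles. The two observed Poisson processes then have divergence $m\,KL(P_\lambda,P_\theta)$ as well.

### 4.2 Direction of the Gumbel-Barnett test

Let $H(x)=x$, let births be uniform and let $s>0$. The profile likelihood estimator $(\hat\theta,\hat\vartheta)$ of Toparkus and Weißbach (2025a) maximizes the likelihood of the density
$$\tilde f_{\theta,\vartheta}(x,t)\propto e^{-\theta x\{1+\vartheta B(t)\}}\big[(1+\vartheta\theta x)\{1+\vartheta B(t)\}-\vartheta\big]\quad\text{on }D \tag{7}$$
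over $\Theta=[\varepsilon,1/\varepsilon]\times[0,1-\varepsilon_\vartheta]$. Their test reports progress if $\hat\vartheta$ exceeds a critical value of order $m^{-1/2}$. The next result concerns trends outside their copula family.

**Theorem 3.** *Let $\theta_0\in(\varepsilon,1/\varepsilon)$ and suppose one of the following:*

*(a) $\theta_0G\le1$, and $s$ is sufficiently small given $\theta_0$ and $G$;*

*(b) $s<G/\sqrt2$, and $\theta_0$ is sufficiently small given $G$ and $s$.*

*Then there is a smooth function $\nu$ on $[0,G]$ with $\nu'>0$ such that, for every sufficiently small $\tau>0$, the following hold with probability tending to one as $m\to\infty$.*

- *Under the decline $\lambda=\theta_0(1-\tau\nu)$, the estimate $\hat\vartheta$ exceeds a fixed positive number, so the test reports progress.*
- *Under the progress $\lambda=\theta_0(1+\tau\nu)$, the estimate is $\hat\vartheta=0$.*

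The proof is in Appendix C.

## 5 Exact tests in finite samples

### 5.1 Two fourfold tables

The test in Theorem 2 requires a search over $\Lambda_\downarrow$. Away from the threshold, four counts suffice. We define disjoint events $A_1,\dots,A_4$ and a number $h>0$ in two ways.

*Period table.* For $s>0$, put $h=s/(2K)$, $I=[0,G/4]$ and $J=[3G/4,G]$. Let $(A_1,\dots,A_4)=(I^-,I^+,J^-,J^+)$.

*Age table.* For uniform births, let $h$ satisfy
$$H(s)+2h\le1/\overline\lambda,\qquad H(s)+h\le H(G/4),$$
$$H(G)-2h\ge1/\underline\lambda,\qquad H(G)-h\ge H(3G/4+s).$$
Let $A_1,\dots,A_4$ be the events that $H(X)$ lies in the half-open interval of length $h$ with left end $H(s)$, $H(s)+h$, $H(G)-2h$ and $H(G)-h$, respectively.

In both tables let $p_i=P_\lambda(A_i)$, let $N_i$ be the count of $A_i$, and put $\Gamma:=\log\{p_2p_3/(p_1p_4)\}$.

**Theorem 4.** *Assume (A1)–(A4). In either table, $\Gamma\ge h\Delta(\lambda)$ on $\Lambda_\uparrow$ and $\Gamma\le h\Delta(\lambda)$ on $\Lambda_\downarrow$. Fisher's one-sided exact test, rejecting for large $N_2$, has level $\alpha$ on $\Lambda_\downarrow$. It has power at least $1-\beta$ at every $\lambda\in\Lambda_\uparrow$ with $\Delta(\lambda)\ge C/(p_1p_4h\sqrt m)$.*

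**Proof.** We show that on $\Lambda_\uparrow$
$$p_2\ge e^{-h\lambda(G/4)}p_1,\qquad p_4\le e^{-h\lambda(3G/4)}p_3. \tag{8}$$
For the period table this follows from (4).

For the age table, the density of $H(X)$ at $y=H(x)$, for $s\le x\le G$, is proportional to
$$\int_0^1\lambda(x-sr)\,e^{-\lambda(x-sr)y}\,dr.$$
Put $x'=H^{-1}(y+h)$, $l=\lambda(x-sr)$ and $l'=\lambda(x'-sr)$, so that $l'\ge l$. On $A_1$ we have $y+h\le1/\overline\lambda$ and $x\le G/4$. Hence
$$l'e^{-l'(y+h)}\ge le^{-l(y+h)}\ge e^{-h\lambda(G/4)}\,le^{-ly}.$$
On $A_3$ we have $y\ge1/\underline\lambda$ and $x'-s\ge3G/4$. Hence
$$l'e^{-l'(y+h)}\le e^{-hl'}\,le^{-ly}\le e^{-h\lambda(3G/4)}\,le^{-ly}.$$
Integration gives (8). On $\Lambda_\downarrow$ all these inequalities reverse. This proves the bounds on $\Gamma$.

Given the margins of the table, $N_2$ is noncentral hypergeometric with odds ratio $e^\Gamma$. This family has monotone likelihood ratio (Lehmann and Romano, 2005, Chapter 4), so the test has level $\alpha$ whenever $\Gamma\le0$.

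For the power, put $W=(N_2N_3-N_1N_4)/m^2$. If $W>0$, then $N_2$ exceeds its central hypergeometric mean by at least $mW$. A hypergeometric variable with at most $m$ draws exceeds its mean by $x$ or more with probability at most $e^{-2x^2/m}$ (Hoeffding, 1963). So the $p$-value is at most $e^{-2mW^2}$. By Chebyshev's inequality, $W\ge p_1p_4(e^\Gamma-1)-C/\sqrt m$ with probability at least $1-\beta$. Since $e^\Gamma-1\ge h\Delta(\lambda)$, the claim follows. ∎

The period table has $p_i\ge c$, so it detects trends of order $1/(s\sqrt m)$. It does not use $g$. By Theorem 2 it is rate-optimal if $\eta$ is negative and bounded away from zero, or if $s$ is bounded away from zero. If $\eta$ is positive and bounded away from zero and $s$ is small, the age table admits an $h$ bounded away from zero. It then attains the optimal rate $m^{-1/2}$.

### 5.2 Example: the enterprise design

The data of Toparkus and Weißbach (2025a) have $G=24$, $s=3$ and $m=55{,}279$, with an estimated hazard of $0.0826$. The following calculations concern this design, and we have not reanalysed the data.

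For exponential lifetimes, $\eta>0$ is equivalent to
$$\frac1{\underline\lambda}<\frac s{\log(1+s/G)},$$
and the right side is $25.5$ years. The estimated life expectancy of about 12 years is well on the favourable side.

If all cohort life expectancies lie between 9 and 18 years, the age table with $h=3$ applies. It counts closures at ages 3–6, 6–9, 18–21 and 21–24. At the estimated hazard the expected counts are about 12,400, 9,700, 3,600 and 2,800, and the log odds ratio has standard error $0.029$.

Theorem 3(b) applies to this design for sufficiently long-lived populations. It does not cover the estimated hazard, and we do not claim that the published conclusion has the wrong sign.

## 6 Discussion

For planning a study, Theorem 2 shows that old cohorts can replace a long observation period. Below the threshold, halving a short period multiplies the number of deaths needed to detect a small trend by about four, in the sense of the rate (6). Once the birth period reaches back past the threshold, that number stays bounded as $s\to0$.

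The results assume proportional hazards across cohorts, a known baseline and, except for the period table, a known shape of the birth distribution. Some link between ages is unavoidable, because mortality beyond age $G+s$ affects life expectancy but not the data. An unknown baseline parameter or an unknown growth rate of births would absorb further information, and we have not determined the rate in those models. We have also not determined the sharp constants in Theorem 2.

## Appendix A: Proof of Lemma 2

Let $b>0$. Write $P_i=P_{\lambda_i}$, $d=\lambda_1-\lambda_0$ and $R(A)=\log\{P_1(A)/P_0(A)\}$. The function $d$ is nondecreasing, and $b=d(3G/4)-d(G/4)\le C$. By (3) and (4), every closed interval $J$ satisfies
$$k+\inf_J\Omega\le R(J)\le k+\sup_J\Omega, \tag{A.1}$$
$$R(J^-)-R(J^+)\ge\frac s{2K}\,d(\min J)\qquad(s>0). \tag{A.2}$$

**The events.** Put
$$a=\tfrac14\min\{G/4,\ \zeta(\overline\lambda,0)/K\},\qquad \eta_0=\frac G{16K},\qquad w_1=\gamma\xi,\qquad w_2=\frac G8m^{-1/5}.$$
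The constant $0<\gamma\le1/(4K)$ is chosen so that $w_1\le G/8$, which is possible because $\xi\le C$. Define
$$J_1=[0,a],\qquad J_2=[2a,3a],\qquad J_3=[3a,4a],$$
$$J_4=[3G/4,13G/16],\qquad J_5=[G-\eta_0/(4K),G],$$
$$J_6=[G-2w_1,G-w_1],\qquad J_7=[G-w_1,G],\qquad J_8=[G-w_2,G].$$
Let $\mathcal A$ consist of all $J_i$, $J_i^-$ and $J_i^+$. Omit $J_6$ and $J_7$ if $\xi=0$, and omit the sub-events if $s=0$.

Both $P_0(A)$ and $P_1(A)$ are at least $c|J_A|$, so $|P_1(A)-P_0(A)|\ge c|J_A||R(A)|$. It therefore suffices to prove (a) and (b) for
$$S:=\max_{A\in\mathcal A}|J_A|^{1/2}|R(A)|.$$

Let $\delta=c_*b$ with a sufficiently small constant $c_*$. The intervals $J_1,\dots,J_5$ have length at least $c$. If $|R(J_i)|>\delta$ for one of them, then $S\ge cb$, and both claims follow because $\rho\le C$. So assume that $|R(J_i)|\le\delta$ for $i\le5$.

**Step 1: the young cohorts.** For $t\le4a$ and $l\le\overline\lambda$, Lemma 1 gives $\zeta(l,t)\ge0$. Suppose that $d(3a)<0$, and take $t\in J_1$ and $t'\in J_2$. The interval $[\lambda_1(t'),\lambda_0(t')]$ is contained in $[\lambda_1(t),\lambda_0(t)]$ and has length at least $|d(3a)|$. Hence
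$$-\Omega(t)\ge\int_{\lambda_1(t')}^{\lambda_0(t')}\zeta(l,t)\,dl\ge-\Omega(t')+\frac aK|d(3a)|.$$
By (A.1), $a|d(3a)|/K\le R(J_2)-R(J_1)\le2\delta$.

So in every case $d\ge-C\delta$ on $[3a,G]$, and therefore $\Omega\ge-C\delta$ on $J_3$. Apply (A.1) to $J_3$, and use $d(3G/4)=b+d(G/4)$. For small $c_*$ we obtain
$$k\le C\delta,\qquad d\ge b/2\ \text{ on }[3G/4,G]. \tag{A.3}$$

**Step 2: the old cohorts.** We show that
$$\eta\ge-\eta_0\quad\text{implies}\quad k\le-2c_1b,\qquad\text{where } c_1:=\eta_0/8. \tag{A.4}$$
Put $t_1=7G/8$ and suppose that $\zeta(\lambda_1(t_1),t_1)\le0$. Then $\zeta(\lambda_1(t_1),G)\le-2\eta_0$. For $t\in J_5$, Lemma 1 gives
$$\zeta(\lambda_1(t),t)\le-2\eta_0+K(G-t),\qquad \zeta(\lambda_0(t),t)\le\eta_0+K(G-t).$$
The sum of these bounds is at most $-\eta_0/2$. Since $\zeta$ is convex in $l$,
$$\Omega(t)\le\tfrac12d(t)\{\zeta(\lambda_0(t),t)+\zeta(\lambda_1(t),t)\}\le-b\eta_0/8.$$
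Thus $R(J_5)\le C\delta-b\eta_0/8<-\delta$ for small $c_*$, a contradiction.

Hence $\zeta(\lambda_1(t_1),t_1)>0$. For $t\in J_4$ and $l\le\lambda_1(t)$ it follows that $\zeta(l,t)\ge\eta_0$, so $\Omega\ge b\eta_0/2$ on $J_4$. Now (A.1) gives $k\le\delta-b\eta_0/2$, which proves (A.4).

**Step 3: the oldest cohorts.** Let $0<w\le G/8$ and $t\in[G-2w,G]$. For $\lambda_0(t)\le l\le\lambda_1(t)$, Lemma 1 gives $\zeta(l,t)\le2Kw-\eta-c_0\{l-\lambda_0(t)\}$. Hence
$$\Omega(t)\le(2Kw-\eta)\,d(t)-\tfrac12c_0\,d(t)^2. \tag{A.5}$$

*Proof of (a).* We may assume $\rho>0$. Note that $s^2=\rho(\xi-\eta)$ and $\rho\le2\xi$.

If $\eta<-\eta_0$, then $s^2\ge2\eta_0\rho$. Applying (A.2) and (A.3) to $J_4$ gives $S\ge csb\ge cb\sqrt\rho$.

Now let $\eta\ge-\eta_0$. If $\Omega\le c_1b$ on $J_6$, then $R(J_6)\le-c_1b$ by (A.4). Hence $S\ge cb\sqrt\xi\ge cb\sqrt\rho$.

Otherwise (A.5), with $2Kw_1\le\xi/2$, yields a $t\in J_6$ with $(\xi/2-\eta)d(t)>c_1b$. This has two consequences. First, $\eta<\xi/2$, so $s^2\ge\rho\xi/2$. Second, $d(G-w_1)\ge c_1b/(2\xi)$. Applying (A.2) to $J_7$ gives
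$$S\ge c\sqrt\xi\;sb/\xi\ge cb\sqrt\rho.$$

*Proof of (b).* Since $b$ is bounded, the condition in (b) with a large constant forces $\eta\ge-\eta_0$. Maximizing (A.5) over $d(t)$ shows that on $J_8$
$$\Omega\le(2Kw_2+\eta_-)^2/(2c_0)\le c_1b,$$
again if that constant is large. By (A.4), $R(J_8)\le-c_1b$. Hence $S\ge cb\,m^{-1/10}$. ∎

## Appendix B: Proof of Lemma 3

Let $F$ be as in (5). We first show that, for every real number $\kappa'$,
$$KL(P_\lambda,P_\theta)\le C\int_0^G\Big[\{F(\lambda(t),t)-\kappa'\}^2+s^2\{\lambda(t)-\theta\}^2\Big]dt. \tag{B.1}$$
By (3), the logarithm $\omega$ of the ratio of the joint densities (1) is $k+F(\lambda(t),t)+\omega_2(t,v)$. Here $\omega_2$ is the logarithm of the ratio of the conditional densities of $V$. It is affine in $v$ and vanishes somewhere, so $|\omega_2|\le Ks|\lambda(t)-\theta|$.

The divergence is at most $\mathcal J:=\int(p_\lambda-p_\theta)\omega$. Subtracting a constant from $\omega$ does not change this integral, so
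$$\mathcal J\le\|p_\lambda-p_\theta\|_2\,\|\omega-k-\kappa'\|_2.$$
The densities are bounded, so $\|p_\lambda-p_\theta\|_2^2\le C\mathcal J$. This proves (B.1).

Put $z(t)=\zeta(\underline\lambda,t)$, so that $z\le1/\underline\lambda$ and $z(G)=-\eta\le\mu$. Choose
$$\kappa=4K^2b/\underline\lambda^2,\qquad C_1=4K/\underline\lambda^2.$$
Then $\mu\ge C_1\sqrt b$ implies $4\kappa\le\underline\lambda^2\mu^2$.

**Case 1: $z(G/2)\le\mu$.** Here $\eta+\mu\ge z(G/2)-z(G)\ge G/(2K)$. Take $\theta=\underline\lambda$. For progress take $\lambda(t)=\underline\lambda+2bt/G$, and for decline take $\lambda(t)=\underline\lambda+2b(1-t/G)$. By (B.1) with $\kappa'=0$, we have $KL\le Cb^2\le Cb^2(\eta+\mu)$.

**Case 2: $z(G/2)>\mu$.** There is $t_0\in(G/2,G]$ with $z(t_0)=\mu$, and
$$G-t_0\le K(\eta+\mu)\le2K\mu.$$
Let $I=[\underline\lambda,\underline\lambda+2\kappa/\mu]$. Its length is at most $C\sqrt b$, so $I\subset[\underline\lambda,\overline\lambda]$ for small $b$. For $l\in I$, Lemma 1 gives $z(t)-\mu/2\le\zeta(l,t)\le z(t)$. In particular,
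$$z(t)/2\le\zeta(l,t)\le z(t)\qquad(l\in I,\ t\le t_0).$$

Let $\theta$ be the left end of $I$ for progress and the right end for decline. For $t\le t_0$ define $\lambda(t)\in I$ by $|F(\lambda(t),t)|=\kappa$. This is possible because $\int_I\zeta(l,t)\,dl\ge\kappa$. For $t>t_0$ put $\lambda(t)=\lambda(t_0)$.

On $[0,t_0]$, the distance $d=|\lambda-\theta|$ satisfies $\kappa/z\le d\le2\kappa/z$. Implicit differentiation gives
$$d'=\frac{|\partial_tF|}{\zeta}\ge\frac d{Kz}\ge\frac{\kappa\underline\lambda^2}K=4Kb.$$
So $\lambda$ is monotone in the required direction, and $|\Delta(\lambda)|\ge d(G/2)-d(G/4)\ge KGb\ge b$.

Apply (B.1) with $\kappa'=F(\lambda(0),0)=\pm\kappa$. The difference $F(\lambda(t),t)-\kappa'$ vanishes on $[0,t_0]$. On $[t_0,G]$ its absolute value is at most $(2\kappa/\mu)K(G-t_0)\le4K^2\kappa$. The first term in (B.1) therefore contributes at most $Cb^2(\eta+\mu)$.

For the second term, $z'\le-1/K$ gives
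$$\int_0^Gd^2\,dt\le\frac{4K\kappa^2}\mu+(G-t_0)\frac{4\kappa^2}{\mu^2}\le\frac{Cb^2}\mu.$$
Since $s^2\le\mu^2-\eta^2\le2\mu(\eta+\mu)$, this term also contributes at most $Cb^2(\eta+\mu)$. ∎

## Appendix C: Proof of Theorem 3

For a smooth $\nu$ and small real $\tau$, let $E_\tau$ denote expectation under the profile $\theta_0(1+\tau\nu)$. Put $L_\tau(\theta,\vartheta)=E_\tau\log\tilde f_{\theta,\vartheta}(X,T)$.

The bracket in (7) is at least $\varepsilon_\vartheta$. Hence $\log\tilde f$ and its first two parameter derivatives are bounded on $\Theta$ by a multiple of the integrable function $(1+B)^2$. It follows that $L_\tau\to L_0$ uniformly as $\tau\to0$, together with these derivatives. For fixed $\tau$, the sample versions converge uniformly in probability, by the uniform law of large numbers for continuous, dominated functions on a compact set (Newey and McFadden, 1994, Lemma 2.4).

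### C.1 Reduction to the sign of a score

The function $L_\tau(\cdot,0)$ is strictly concave. Its maximizer $\theta_\tau$ matches the mean of $X$. For small $\tau$ it is interior and smooth in $\tau$. Put $U(\tau)=\partial_\vartheta L_\tau(\theta_\tau,0)$.

Suppose that $U(\tau)>0$. Then the maximum of $L_\tau$ over $\Theta$ exceeds its maximum over a strip $\{\vartheta\le\vartheta_1\}$ with $\vartheta_1>0$. Hence $\hat\vartheta>\vartheta_1$ with probability tending to one.

Suppose that $U(\tau)<0$. The function $L_0$ has the unique maximizer $(\theta_0,0)$. Indeed, for $\vartheta>0$ the density (7) tends to zero as $t\to G$, so it differs from $\tilde f_{\theta_0,0}$. The Hessian of $L_0$ at $(\theta_0,0)$ is minus the covariance matrix of $-X$ and
$$Z:=(1-\theta_0X)\{B(T)-1\}.$$
This matrix is nonsingular because $X$ is bounded and nonconstant while $Z$ is unbounded.

So there is a convex neighbourhood $N$ of $(\theta_0,0)$ in $\Theta$ with two properties for all small $\tau$. The Hessian of $L_\tau$ is uniformly negative definite on $N$, and $\sup_{\Theta\setminus N}L_\tau<L_\tau(\theta_0,0)$. The sample log-likelihood inherits both properties with probability tending to one. At its maximizer on $\{\vartheta=0\}$, its normalized gradient is $(0,U(\tau)+o_P(1))$. By concavity this point is the unique global maximizer, so $\hat\vartheta=0$.

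As $U(0)=0$, it remains to find $\nu$ with $\nu'>0$ and $U'(0)<0$.

### C.2 The derivative of the score

The number $U(\tau)$ is the mean of $(1-\theta_\tau X)\{B(T)-1\}$ under $E_\tau$, minus its mean under the constant profile $\theta_\tau$. The score for $\tau$ at zero is $Y-E_0Y$, where $Y=(1-\theta_0X)\nu(T)$. Write $\dot\theta$ for the derivative of $\theta_\tau$ at zero. Differentiation gives
$$\dot\theta=-\frac{\operatorname{Cov}_0(X,Y)}{\operatorname{Var}_0X},\qquad U'(0)=\operatorname{Cov}_0(Z,Y)+\dot\theta\operatorname{Cov}_0(Z,X).$$
Let $\phi$ be the residual of the linear regression of $Z$ on $1$ and $X$, and put
$$Q(t)=E_0\big[\phi\,(1-\theta_0X)\,\mathbf 1\{T>t\}\big].$$
Then $Q$ is continuous, $Q(0)=0$, and
$$U'(0)=E_0[\phi Y]=\int_0^GQ(t)\,\nu'(t)\,dt.$$
If $Q$ is negative at some point, a smooth positive $\nu'$ concentrated near that point completes the proof.

### C.3 A negative value of $Q$

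Under $E_0$, the variables $T$ and $X-T$ are independent and exponential with rate $\theta_0$, truncated to $[0,G]$ and $[0,s]$.

(a) Put $z(t)=1-\theta_0t$, which is positive on $[0,G)$. As $s\to0$,
$$Q(t)\to Q_0(t):=E_0\big[\phi_0\,z(T)\,\mathbf 1\{T>t\}\big],$$
where $\phi_0$ is the residual of $z(T)\{B(T)-1\}$ on $1$ and $T$. The function $zB$ is not affine, so $Q_0$ is not identically zero. By Fubini's theorem,
$$\int_0^GQ_0(t)\frac{\theta_0}{z(t)^2}\,dt=E_0\Big[\phi_0\,z(T)\Big\{\frac1{z(T)}-1\Big\}\Big]=\theta_0E_0[\phi_0T]=0.$$
Hence $Q_0$ is negative at some point, and so is $Q$ for small $s$.

(b) As $\theta_0\to0$, both $T$ and $X-T$ become uniform. In the limit, $E_0B(T)=1$, $\operatorname{Cov}_0(B(T),X)=G/4$ and $\operatorname{Var}_0X=(G^2+s^2)/12$. Therefore $Q(t)\to-G^{-1}\int_0^t\chi(r)\,dr$, where
$$\chi(t)=B(t)-1-\frac{3G}{G^2+s^2}\Big(t-\frac G2\Big).$$
For $s<G/\sqrt2$ we have $\chi(0)>0$. So the limit of $Q(t)$ is negative for small $t>0$, and $Q$ is negative at such a point for small $\theta_0$. ∎
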